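# Near-Optimal Vocabulary-Free Classification of Negative Binomial Count Vectors with a Single Prior for Random Count Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior for random count matrices yields a naive Bayes classifier that needs no predefined vocabulary. We determine how close any such classifier can come to an oracle that knows the count distributions of all the words, but not which word has which distribution. There are $C$ equally likely categories, with $C$ fixed, and each supplies $J$ i.i.d. training documents of expected length at most $L$. Word counts are independent and negative binomial with bounded variance-to-mean ratios, and the vocabulary may be infinite. Up to powers of $\ln J$, the minimax excess Brier risk is
$$\min\Big\{1,\ \big(L^{d(C-1)}/J^2\big)^{1/(dC+2)}\Big\},$$
where $d=1$ if all counts share one variance-to-mean ratio and $d=2$ if the ratios may vary. One explicit mixture of column-i.i.d. priors attains this rate without knowledge of $L$ or $d$, even from a single posterior draw. The oracle's misclassification rate can be matched asymptotically when $J$ exceeds $L^{d(C-1)/2}$ and not below that, again up to logarithms. Classifiers that process each category's matrix separately can keep a constant excess error even when $L=1$. The guarantees are statistical, and no efficient algorithm is claimed.

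## 1 Introduction

### 1.1 Choosing a prior for count matrices

A new document usually contains words that never appeared in training. Zhou, Madrid Padilla and Scott (2014) handled such words by placing priors on count matrices with a random number of i.i.d. columns. They derived three priors from negative binomial processes, fitted one matrix per category, and classified a new row by its predictive likelihood. The choice of prior mattered greatly: on the 20 newsgroups data, their three infinite-vocabulary classifiers had accuracies of 61.9%, 78.7% and 80.9%.

This raises the question of whether one prior can do nearly as well as every other. The strongest form of the question compares a classifier, on each population of words, with the best classifier for that population among all those that treat words symmetrically. This benchmark is at least as good as every column-exchangeable prior with every choice of hyperparameters. It is also at least as good as Laplace smoothing and every symmetric discriminative method.

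We answer this question, up to logarithmic factors, for independent negative binomial counts with bounded variance-to-mean ratios and a fixed number of balanced categories. With two categories and documents of length $L$, about $\sqrt L$ training documents are necessary and sufficient for Poisson counts, or for counts with a common variance-to-mean ratio. About $L$ are necessary and sufficient when each word has its own overdispersion. Restricting to mixtures of column-i.i.d. priors costs at most logarithmic factors. Fitting the categories separately, however, causes a loss that does not vanish.

### 1.2 Connections with existing work

Our benchmark is the permutation-invariant oracle of compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). Acharya et al. (2013) used it to classify one test symbol from two training samples of size $n$. They placed the excess error between $n^{-1/3}$ and $n^{-1/5}$, up to logarithms. For test sequences as long as the training sequences, Acharya et al. (2012) showed that matching the oracle requires polynomially more data. The consistency conditions of Huang and Meyn (2012) involve the alphabet size. These results concern multinomial sampling, and they do not locate the document length at which the oracle becomes unreachable.

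The closest work in method is Han, Niles-Weed, Shen and Wu (2025). Improving on Orlitsky and Suresh (2015), they estimate one distribution from Poisson counts with nearly optimal regret. We follow them in passing through an oracle that treats the columns independently. We also adapt their idea of bounding the gap between the two oracles by the dependence in a less noisy experiment. Han and Niles-Weed (2024) bound such dependence using permanents. Our variant uses the inequality of Bregman (1973), whose extension to stochastic matrices is known (Soules, 2003). We also use moment matching (Ghosal and van der Vaart, 2001) and a summability device of Barron and Cover (1991).

Two further ingredients are needed. The first converts accuracy of a fitted mixture into accuracy of prediction. Arguments for this, starting with Jiang and Zhang (2009), use identities of Gaussian or Poisson mixtures. Negative binomial laws with unknown dispersion do not form an exponential family, so we instead show that mixture log-likelihoods are nearly polynomial in the number of rows. The second ingredient shows that a population is either simple enough to learn or has well separated categories. This dichotomy produces the exponent.

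Section 2 constructs the prior and states its predictive guarantee. Section 3 gives the classification results. All proofs are in the Supplementary Material.

### 1.3 Notation and preliminaries

**Count distributions.** Let $\mathrm{NB}(\mu,v)$ be the negative binomial law with mean $\mu$ and variance $\mu(1+v)$, so that $v=0$ gives the Poisson law. It is the law of $\sum_{u\ge1}uZ_u$ for independent $Z_u\sim\mathrm{Pois}(\lambda(u))$. The intensities and the probability mass function (PMF) $p$ satisfy
$$\lambda(u)=\frac{\mu v^{u-1}}{u(1+v)^u},\qquad \frac{p(x+1)}{p(x)}=\frac{\mu+xv}{(1+v)(x+1)}.\tag{1}$$

**Populations.** Fix $C$ and $\kappa>0$. A population $\theta$ assigns parameters $\mu_{ck}\ge0$ and $v_{ck}\in[0,\kappa]$ to each category $c\le C$ and word $k\ge1$. A document of category $c$ has independent counts $\mathrm{NB}(\mu_{ck},v_{ck})$.

For $L\ge1$, let $\Theta_2(L)$ contain the populations with $\sum_k\mu_{ck}\le L$ for every $c$. Let $\Theta_1(L)$ contain those whose $v_{ck}$ are also all equal. Thus $\Theta_1$ has the sampling model of the gamma-Poisson process, or of the gamma-negative binomial process with a common probability parameter. The class $\Theta_2$ also allows word-specific probability parameters, as in the beta-negative binomial process, provided they are bounded away from one.

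**Classifiers and regret.** We observe $J$ independent documents from each category, and a test document from a uniformly distributed category $Y$. The data form a count matrix in which zero columns are deleted and the column order is forgotten. A *classifier* $\pi$ maps these data, possibly at random, to a probability vector on the categories. Its Brier regret is
$$\mathrm{Reg}_\theta(\pi)=\mathbb E_\theta\|\pi-e_Y\|^2-\inf_{\pi'}\mathbb E_\theta\|\pi'-e_Y\|^2=\mathbb E_\theta\|\pi-\pi^*\|^2.$$
Here $e_Y$ is a unit vector, and the oracle $\pi^*$ is the conditional law of $Y$ given the data under $\theta$. The misclassification regret $\mathrm{Err}_\theta(\pi)$ is the excess of the error probability of $\arg\max\pi$ over that of $\arg\max\pi^*$.

**Divergences.** Write $\ell=\ln J$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $(C,\kappa)$, and $J$ exceeds a constant depending only on $(C,\kappa)$. Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\mathrm{KL}(P\|Q)$. Writing $P\phi$ for an expectation, the Cauchy–Schwarz inequality gives
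$$(P\phi-Q\phi)^2\le2H^2(P,Q)\,(P\phi^2+Q\phi^2).\tag{2}$$
If $P/Q\le J^{O(1)}$, then pointwise comparison gives the standard bounds
$$\mathrm{KL}(P\|Q)\lesssim\ell H^2(P,Q),\qquad P\ln^2(P/Q)\lesssim\ell^2H^2(P,Q).\tag{3}$$

## 2 A Single Prior for Random Count Matrices

### 2.1 Construction

Arrange the training documents in $J$ *rounds*, each containing one document from every category. Put $V=J^{11}$ and $\delta=J^{-30}$.

For $\mu\in\{\delta,2\delta,\ldots,J^2\}$ and $v\in\delta\mathbb Z\cap[0,\kappa]$, cap an $\mathrm{NB}(\mu,v)$ variable at $J^3$. Mix its law, with weight $\delta$, with the uniform law on $\{0,\ldots,J^3\}$. Let $\mathcal P$ be the set of $C$-fold products of these laws. A member of $\mathcal P$ describes one word in one round. We have $|\mathcal P|\le J^{O(1)}$, and every point probability is at least $J^{-O(1)}$.

An index $\omega$ consists of an integer $m\ge1$, a list of $m$ members of $\mathcal P$, and a list of $m$ weights in $\{1,\ldots,1/\delta\}$. Normalize the weights to obtain a distribution on $\mathcal P$. Let $G_\omega$ be its mixture, with weight $\delta$, with the uniform distribution on $\mathcal P$. With $T=|\mathcal P|/\delta$, the prior is
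$$\Pi(\omega)\propto T^{-8m}.$$
Given $\omega$, a matrix with $j$ rounds has $V$ i.i.d. columns with PMF
$$f_\omega^j(y_1,\ldots,y_j)=\sum_{P\in\mathcal P}G_\omega(P)\prod_{i=1}^jP(y_i),$$
and its zero columns are deleted. The prior depends only on $J$, $C$ and $\kappa$. The number $V$ does not refer to a word list, and the true vocabulary may be infinite.

### 2.2 The predictive distribution of new rows

Pad the training matrix $N$ with zero columns to obtain $N_1,\ldots,N_V$. Given $\omega$, the next round $X$ has law
$$Q_\omega(X\mid N)=\prod_{k=1}^Vq_\omega(X_k\mid N_k),\qquad q_\omega(x\mid y)=\frac{f_\omega^{J+1}(y,x)}{f_\omega^J(y)}.$$
Previously unseen words occupy zero columns. Let $\widehat Q$ be the average of $Q_\omega$ over $S\ge1$ posterior draws of $\omega$. We allow $S=\infty$, meaning the exact posterior predictive. For data outside the support of the prior, any convention may be used.

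The accuracy of $\widehat Q$ depends on how many distinguishable kinds of words there are. Define the *cell* of $(\mu,v)$ to be the pair
$$i=1+\lfloor\sqrt{J\mu}\rfloor,\qquad i'=1+\lfloor i\sqrt v\rfloor.\tag{4}$$
The cell of a word lists these pairs over the $C$ categories. Let $M(\theta)$ be the number of cells occupied by words of $\theta$.

**Theorem 1.** *Let $C\ge1$ and $\theta\in\Theta_2(J^2)$. Let $Q^*$ be the true conditional law of the matrix with $J+1$ rounds given the training matrix, both up to column order. Regard $\widehat Q$ as a law for the same object. Then, for every $S$,*
$$\mathbb E_\theta H^2(Q^*,\widehat Q)\lesssim\ell^{2C+11}\,M(\theta)/J.$$

For example, take $C=1$ and $\theta\in\Theta_d(L)$ with $L\le J^2$. At most $JL/R^2$ words have $J\mu>R^2$, and the others occupy $O(R^d)$ cells. Optimizing over $R\ge 1$ gives the bound $\ell^{13}(L^d/J^2)^{1/(d+2)}$ for predicting an entire document.

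## 3 Near-Optimal Naive Bayes Classifiers

### 3.1 The minimax regret

Let $\widehat Q_c$ be the marginal of $\widehat Q$ for the document of category $c$. Define $\widehat\pi(c)$ to be proportional to the probability of the test document under $\widehat Q_c$. Put
$$\gamma=d(C-1),\qquad \rho=\min\big\{1,(L^\gamma/J^2)^{1/(dC+2)}\big\}.$$

**Theorem 2.** *Fix $C\ge2$, $\kappa>0$ and $d\in\{1,2\}$. For all sufficiently large $J$, all $L\ge1$ and every $S$,*
$$\ell^{-3}\rho\ \lesssim\ \inf_\pi\sup_{\theta\in\Theta_d(L)}\mathrm{Reg}_\theta(\pi)\ \le\ \sup_{\theta\in\Theta_d(L)}\mathrm{Reg}_\theta(\widehat\pi)\ \lesssim\ \ell^{2C+14}\rho.$$
*For $d=1$, the lower bound holds even if the common value of $v$ is known.*

Averaging over $\theta$ gives a Bayesian consequence. Under any prior on $\Theta_d(L)$, the Brier risk of $\widehat\pi$ is within $O(\ell^{2C+14}\rho)$ of the risk of that prior's own Bayes classifier.

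### 3.2 The threshold for classification accuracy

**Theorem 3.** *In the setting of Theorem 2, there is a constant $B=B(C)$ such that the following hold as $J\to\infty$.*

*(a) If $L\le J^{2/\gamma}\ell^{-B}$, then $\sup_{\Theta_d(L)}\mathrm{Err}_\theta(\widehat\pi)\to0$.*

*(b) If $L\ge J^{2/\gamma}\ell^{13}$, then for every classifier there is a population in $\Theta_d(L)$ on which it errs with probability at least $1/C-o(1)$, while the oracle errs with probability $o(1)$.*

For two categories, part (b) says that the classifier does no better than a coin toss on a population that the oracle classifies almost perfectly.

### 3.3 Comparison

Table 1 shows the price of word-specific overdispersion: it squares the number of training documents required.

| Variance-to-mean ratio | Regret, $C=2$ | $J$ needed, $C=2$ | $J$ needed, general $C$ |
|---|---|---|---|
| Common | $(L/J^2)^{1/4}$ | $L^{1/2}$ | $L^{(C-1)/2}$ |
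| Word-specific | $(L/J)^{1/3}$ | $L$ | $L^{C-1}$ |

*Table 1: Minimax Brier regret (when below one) and thresholds, omitting logarithms.*

Our prior models a word's counts in all categories jointly. Call a classifier *separate* if it sees only $C$ matrices, each formed from one category's training rows and the test row, and each with its own column order forgotten. The infinite-vocabulary classifiers of Zhou, Madrid Padilla and Scott (2014) are separate.

**Proposition 4.** *Let $C=2$. For all large $J$ and every separate classifier $\pi$, some Poisson population in $\Theta_1(1)$ has $\mathrm{Err}_\theta(\pi)\ge1/250$.*

Hence no choice of category-wise priors gives vanishing regret if the categories are fitted independently.

## 4 Conclusions

For independent negative binomial counts with bounded variance-to-mean ratios, one mixture of column-i.i.d. priors attains the minimax Brier regret against the best symmetric classifier, up to logarithms. It matches the oracle's accuracy essentially whenever any method can do so uniformly.

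The logarithmic factors are large, and the prior was designed for analysis rather than computation. For misclassification we have found the threshold but not the exact rate. Efficient algorithms, row-specific parameters and a growing number of categories remain to be studied.

---

# Supplementary Material

## A The Negative Binomial Family: Details

### A.1 Reduction to a finite population

Let $\theta\in\Theta_d(L)$ with $L\le J^2$, and consider $J+1$ rounds. Call a word *tiny* if $\sum_c\mu_{ck}\le\eta=J^{-8}$. In the compound Poisson representation (1), the probability that some tiny word receives two or more jumps is at most $(J+1)^2\eta CL=O(J^{-4})$. Otherwise each jump of a tiny word forms its own column. The law of these jumps depends only on the total intensity of the tiny words in each category.

Round the $v_{ck}$ of tiny words down to multiples of $\eta$, skipping this step if $d=1$. This changes the intensities by $O(L\eta)$ per document in total. Then pool the tiny means for each pair $(c,v)$. Split each pool into as few words as possible that occur only in category $c$ and have mean at most $\eta$.

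The new population lies in $\Theta_d(L)$, has $O(J^{10})$ words, and occupies at most $M(\theta)+O(1)$ cells. Pad it to $V$ words of which the added ones have mean zero. From now on $M$ is its number of cells.

Next replace the one-round law of each word $k$ by the member $P_k\in\mathcal P$ with the nearest parameters. By (1) and the exponential tail of the negative binomial law, this changes it by $O(\delta J^2)$ in total variation.

Altogether, the law of the unordered matrix changes by $O(J^{-4})$. Both regrets change by $O(J^{-4})$. By the triangle inequality, the square root of the left side of Theorem 1 changes by $O(J^{-2})$. It therefore suffices to prove the upper bounds for $P_1,\ldots,P_V$.

Let $G_*$ be the empirical distribution of $P_1,\ldots,P_V$. Define $f_*^j$ and $q_*$ from $G_*$ as in Section 2, and write $P^j$ for a $j$-fold product.

### A.2 Three estimates

**Lemma 5.** *Suppose $\mu,\mu'\le\bar\mu$, and the Hellinger distance $H$ between $\mathrm{NB}(\mu,v)$ and $\mathrm{NB}(\mu',v')$ is at most $1/2$. Then*
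$$|\mu-\mu'|\lesssim H\sqrt{\bar\mu},\qquad|\mu v-\mu'v'|\lesssim H\sqrt{\bar\mu+\bar\mu^2}.$$

*Proof.* Apply (2) to $\phi(x)=x-\mu$, and move the term $2H^2(\mu-\mu')^2$ to the left. This gives the first bound. Next take $\phi(x)=(x-\mu)^2-x$. Its two means are $\mu v$ and $\mu'v'+(\mu-\mu')^2$. Its second moments are $O(\bar\mu+\bar\mu^2)$, because the first four cumulants of both laws are $O(\bar\mu)$. Now (2) gives the second bound. ∎

**Lemma 6.** *(a) For $j\le2J+1$, we have $\sum_y\max_kP_k^j(y)\lesssim M$.*

*(b) Some index $\omega^\circ$ satisfies $\ln(1/\Pi(\omega^\circ))\lesssim\ell^{2C+1}M$ and $V\,\mathrm{KL}(f_*^J\|f_{\omega^\circ}^J)\le1$.*

*Proof.* First consider one category and a point $(\mu_1,v_1)$ in the cell $(i,i')$. For a small constant $\epsilon$, consider complex parameters in the polydisc
$$|\mu-\mu_1|\le\epsilon i/J,\qquad|v-v_1|\le\epsilon i'/i^2.$$
Write $\lambda(u)=ab^{u-1}/u$, with $a=\mu/(1+v)$ and $b=v/(1+v)$. A subscript $0$ denotes values at the corner $\mu_0=i^2/J$, $v_0=(i'/i)^2$.

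Since $v_0\lesssim1$, the number $b_0$ is bounded away from one. On the polydisc,
$$|a/a_0-1|\lesssim1/i,\qquad|b/b_0-1|\lesssim1/i',\qquad|b|\le b_0(1+O(\epsilon)).$$
Hence $|\lambda(u)/\lambda_0(u)-1|\lesssim(1+O(\epsilon))^u\{1/i+(u-1)/i'\}$. For complex $z$ and $z_0>0$, we have $|z|-\operatorname{Re}z\le|z-z_0|^2/(2z_0)$. Thus, for small $\epsilon$,
$$\sum_u\big(|\lambda(u)|-\operatorname{Re}\lambda(u)\big)\lesssim a_0\Big(\frac1{i^2}+\frac{b_0}{i'^2}\Big)\lesssim\frac1J.$$
The complex Poisson weights $e^{-\lambda}\lambda^z/z!$ have absolute sum $e^{|\lambda|-\operatorname{Re}\lambda}$. So the PMF of $j\le2J+1$ counts extends holomorphically to the polydisc, with absolute sum $O(1)$.

Take products over the categories, and rescale the $2C$ parameters to the unit polydisc. By Cauchy's formula, each Taylor coefficient is a function of $y$ with absolute sum $O(1)$. This has two consequences on the polydisc of radius $1/2$:

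- the supremum of the PMFs has sum $O(1)$ over $y$;
- truncating the series at degree $O(\ell)$ leaves an error with absolute sum at most $\delta$.

Each cell is covered by $O(1)$ such half-polydiscs. This proves (a), since passing to the $P_k$ adds only $O(V\delta J^3)$.

For (b), assign each word to one half-polydisc containing it. By Carathéodory's theorem, the words in a half-polydisc can be replaced by a weighted subset of size $O(\ell^{2C})$ with the same moments up to the truncation degree. Pass to the corresponding $P_k$, and round the weights up to multiples of $\delta$. The resulting $\omega^\circ$ has $m\lesssim\ell^{2C}M$ and $\|f_*^J-f_{\omega^\circ}^J\|_1\lesssim V\delta$. Since $f_*^J/f_\omega^J\le|\mathcal P|/\delta$ for every $\omega$, inequality (3) finishes the proof. ∎

For a large constant $A$, let $\mathcal B_k=\{P\in\mathcal P:H^2(P,P_k)\le A\ell/J\}$.

**Lemma 7.** *For every $k$,*
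$$\sum_xP_k(x)\max_{P\in\mathcal B_k}\ln^2\frac{P(x)}{P_k(x)}\lesssim\frac{\ell^5}{J}.$$

*Proof.* Log-ratios add over categories, so it suffices to treat one category. They are also $O(\ell)$. It therefore suffices to prove the bound $\ell^3/J$ with $\ln^2$ replaced by $\min(1,\ln^2)$.

Let $p$ and $p'$ be the negative binomial PMFs underlying $P_k$ and $P$. Then $H^2(p,p')\lesssim\ell/J$. Put $\zeta=\ln(p'/p)$. The set $I=\{x<J^3:p(x)\ge J^{-10}\}$ has $P_k$-probability $1-O(J^{-7})$. On $I$,
$$\min(1,|\ln(P/P_k)|)\lesssim\min(1,|\zeta|)+J^{-20}.$$

By (1), $p$ is unimodal. So $I$ splits into $O(\ell)$ intervals, on each of which $p$ varies by a factor of at most two. Also by (1), the increments of $\zeta$ are monotone, so $\zeta$ is convex or concave.

Let $x$ lie at distance $s$ from the nearer end of its interval. For $1\le t\le s/2$, one of the points $x-t$, $x+t$, $x+2t$ has $|\zeta|\ge|\zeta(x)|/3$. To see this, suppose $\zeta$ is convex. If $\zeta(x)\ge0$, use $2\zeta(x)\le\zeta(x-t)+\zeta(x+t)$. Otherwise use $2\zeta(x+t)-\zeta(x+2t)\le\zeta(x)$.

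Counting $x$ itself, the interval contains $\gtrsim1+s$ such points. Therefore
$$p(x)\min(1,\zeta(x)^2)\lesssim\frac{\sum_yp(y)\min(1,\zeta(y)^2)}{1+s}\lesssim\frac{H^2(p,p')}{1+s}\lesssim\frac{\ell}{J(1+s)},$$
uniformly in $P$. Summing over $x$ and over the intervals gives $\ell^3/J$. ∎

## B The Predictive Distribution: Details

In Sections B.1–B.3 the columns keep their true indices, so that $N_k\sim P_k^J$ independently.

### B.1 Localization

Let $G$ be $G_*$ or any $G_\omega$. Then $G(P_k)\ge\delta/|\mathcal P|=1/T$. Given $y\sim P_k^j$, the posterior odds against $\mathcal B_k$ under $G$ are at most
$$U_{kj}=T\sum_{P\notin\mathcal B_k}P^j(y)/P_k^j(y).$$
For $j\ge J/2$ and large $A$,
$$\mathbb E\sqrt{U_{kj}}\le\sqrt T\,|\mathcal P|\,J^{-A/4}\le\delta^2.\tag{5}$$
So the event $E_k=\{U_{kJ}\le\delta^2\}$, which depends only on $N_k$, has probability at least $1-\delta$. By convexity of $H^2$, on $E_k$ we have
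$$H^2\big(P_k,q(\cdot\mid N_k)\big)\lesssim\ell/J\quad\text{for }q=q_*\text{ and all }q=q_\omega.\tag{6}$$

### B.2 The cost of one more round

Let $D_j(\omega)=\mathrm{KL}(f_*^j\|f_\omega^j)$, which is nondecreasing in $j$. By the chain rule,
$$\Delta_\omega:=D_{J+1}(\omega)-D_J(\omega)=\sum_yf_*^J(y)\,\mathrm{KL}\big(q_*(\cdot\mid y)\,\|\,q_\omega(\cdot\mid y)\big).$$

**Lemma 8.** *For every $\omega$, we have $\Delta_\omega\lesssim\ell^9D_J(\omega)/J+\delta$.*

*Proof.* Fix $k$ and $G\in\{G_*,G_\omega\}$, and define
$$F(z)=\ln\sum_{P\in\mathcal B_k}G(P)e^{z_P}.$$
Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d. copies of the vector $(\ln P(x)/P_k(x))_{P\in\mathcal B_k}$ with $x\sim P_k$. Put $\psi_{k,G}(j)=\mathbb EF(\xi_1+\cdots+\xi_j)$. By (5) and $\ln(1+u)\le\sqrt u$, for $j\ge J/2$ we have
$$D_j(\omega)=g(j)+O(\delta),\qquad g=\frac1V\sum_k(\psi_{k,G_*}-\psi_{k,G_\omega}).\tag{7}$$

We bound the finite differences of $g$. By (3) and Lemma 7, both $\|\mathbb E\xi\|_\infty$ and $\mathbb E\|\xi\|_\infty^2$ are at most some $\beta\asymp\ell^5/J$. For a smooth function $\Phi$, let $\|\Phi\|_m$ be the supremum of the absolute values of its $m$th derivatives in directions of sup-norm at most one. Define $\mathcal D\Phi(z)=\mathbb E\Phi(z+\xi)-\Phi(z)$. Taylor's theorem gives
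$$\|\mathcal D\Phi\|_m\le\beta\big(\|\Phi\|_{m+1}+\|\Phi\|_{m+2}\big).$$

For $m\ge1$, an $m$th derivative of $F$ is a joint cumulant of $m$ variables bounded by one. The moment formula for cumulants bounds it by the number of ordered set partitions, so $\|F\|_m\le m^m$. The $r$th difference of $\psi_{k,G}$ at $j$ equals $\mathbb E\mathcal D^rF(\xi_1+\cdots+\xi_j)$. Its absolute value is therefore at most $(2\beta)^r(2r)^{2r}=(8\beta r^2)^r$.

Take $r=\lceil30\log_2J\rceil$ and $h=\lfloor1/(16\beta r^2)\rfloor\asymp J/\ell^7$. Let $w$ be the polynomial of degree less than $r$ with $w(t)=g(J+1-t)$ for $t=0,\ldots,r-1$. By Newton's difference formula, for integers $0\le t\le h$,
$$|w(t)-g(J+1-t)|\le2\binom tr(8\beta r^2)^r\le2\delta.$$
By (7) and monotonicity of $D_j$, we get $|w(t)|\le D_J+O(\delta)$ for $t=1,\ldots,h$.

Markov's polynomial inequality on $[0,h]$ states that $\|w'\|_\infty\le2r^2\|w\|_\infty/h$. Every point of $[0,h]$ is within distance one of $\{1,\ldots,h\}$, and $h\ge4r^2$. Hence $\|w\|_\infty\le2D_J+O(\delta)$. Finally,
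$$\Delta_\omega\le|w(0)-w(1)|+O(\delta)\lesssim r^2D_J/h+\delta.\qquad∎$$

### B.3 Learning the mixing distribution

Let $\widehat\omega$ be a posterior draw, and put $H_\omega^2=H^2(f_*^J,f_\omega^J)$. We first show that
$$\mathbb E\big[VH_{\widehat\omega}^2+\ln(1/\Pi(\widehat\omega))\big]\lesssim\ell^{2C+1}M.\tag{8}$$

Let $\Lambda_\omega=\sum_k\ln(f_\omega^J/f_*^J)(N_k)$ and $Z=\sum_\omega\Pi(\omega)e^{\Lambda_\omega}$. Independence and the arithmetic–geometric mean inequality give
$$\mathbb Ee^{\Lambda_\omega/2}\le(1-H_\omega^2/2)^V\le e^{-VH_\omega^2/2}.$$
Since $\Pi(\omega\mid N)\le\Pi(\omega\mid N)^{1/2}$,
$$\sum_\omega\Pi(\omega\mid N)\,e^{VH_\omega^2/2}\,\Pi(\omega)^{-1/4}\le Z^{-1/2}\sum_\omega\Pi(\omega)^{1/4}e^{(\Lambda_\omega+VH_\omega^2)/2}.$$
There are $T^m$ indices of size $m$, so $\sum_\omega\Pi(\omega)^{1/4}\le T^2$. Lemma 6(b) gives $\mathbb E[-\ln Z]\le\ln(1/\Pi(\omega^\circ))+1$. Taking logarithms and applying Jensen's inequality on both sides proves (8).

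The same data are used to draw $\widehat\omega$ and to predict, and we now control this reuse. Put
$$u_k(x)=\ln\frac{q_*(x\mid N_k)}{q_\omega(x\mid N_k)},\qquad g_k(\omega)=P_ku_k.$$
The identity
$$\sum_kP_k^J(y)P_k(x)=Vf_*^J(y)\,q_*(x\mid y)\tag{9}$$
gives $\sum_k\mathbb Eg_k(\omega)=V\Delta_\omega$. We always have $|g_k|\lesssim\ell$. On $E_k$, (3) and (6) show that $|g_k|$ and $q_*u_k=\mathrm{KL}(q_*\|q_\omega)$ are both $O(\ell^2/J)$.

Write $g_k=q_*u_k+(P_k-q_*)u_k$ and apply (2). On $E_k$,
$$g_k^2\lesssim\frac{\ell^2}J\,q_*u_k+\frac\ell J\,(P_k+q_*)u_k^2.$$
By (9) and (3), it follows that $\sum_k\mathbb E[g_k^2\mathbf 1_{E_k}]\lesssim\ell^3V\Delta_\omega/J$.

Let $\tau$ be a small constant multiple of $J/\ell^3$, and define
$$\Gamma_\omega=\tau\sum_kg_k(\omega)\mathbf 1_{E_k}-2\tau V\Delta_\omega-1.$$
Independence and $e^x\le1+x+x^2$ for $|x|\le1$ give $\mathbb Ee^{\Gamma_\omega}\le1$. Since $\Pi(\widehat\omega)e^{\Gamma_{\widehat\omega}}\le\sum_\omega\Pi(\omega)e^{\Gamma_\omega}$, Jensen's inequality gives $\mathbb E\Gamma_{\widehat\omega}\le\mathbb E\ln(1/\Pi(\widehat\omega))$. Combine this with (8), Lemma 8 and $D_J(\omega)\lesssim\ell H_\omega^2$ to obtain
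$$\mathbb E\sum_kg_k(\widehat\omega)\lesssim\ell^{2C+11}M/J.\tag{10}$$

### B.4 The oracle nearly factorizes

Now assign $P_1,\ldots,P_V$ to the columns by a uniform random permutation. Let $Q^*(X\mid N)$ be the resulting predictive law, and write $\operatorname{Ent}$ for Shannon entropy.

**Dependence among the columns.** For $j\le2J+1$ rounds, let $\mathcal T_j$ be the sum of the entropies of the columns $y_1,\ldots,y_V$, minus their joint entropy. Then $\mathcal T_j\ge0$, and
$$\mathcal T_j=\mathbb E\ln\frac{V^V\operatorname{per}(b_{ik})}{V!},\qquad b_{ik}=\frac{P_k^j(y_i)}{Vf_*^j(y_i)}.$$
Each row of $(b_{ik})$ is a probability vector. With $r_i=\lfloor1/\max_kb_{ik}\rfloor$, row $i$ is a convex combination of uniform vectors on sets of size $r_i$.

Bregman's inequality bounds the permanent of a zero-one matrix with row sums $r_i$ by $\prod_i(r_i!)^{1/r_i}$. By multilinearity and $r!\le er(r/e)^r$,
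$$\operatorname{per}(b_{ik})\le e^{-V}\prod_i(eV)^{1/r_i}.$$
Use $V^V/V!\le e^V$, then $1/r_i\le2\max_kb_{ik}$, and then Lemma 6(a). This gives
$$\mathcal T_j\le2\ln(eV)\sum_y\max_kP_k^j(y)\lesssim\ell M.\tag{11}$$

**Information about many future rounds.** Let $W_k$ consist of the first $J+1$ rounds of all columns other than $k$. Let $Z_k$ consist of rounds $J+2,\ldots,2J+1$ of column $k$. Subadditivity of entropy gives
$$\sum_kI(Z_k;W_k\mid N_k,X_k)\le\mathcal T_{2J+1}-\mathcal T_{J+1}\lesssim\ell M.\tag{12}$$

**From many rounds to one.** Let $\alpha$ and $\alpha'$ be the posterior distributions of the law of column $k$, given $N_k$ and given $(N_k,W_k)$ respectively. Let $q=q_*(\cdot\mid N_k)$ and $q'$ be the corresponding one-round predictives. Let $h$ be the Hellinger distance between the corresponding laws of $Z_k$. Put
$$\phi=\frac{q'-q}{q'+q},\qquad\chi=(q+q')\phi^2=q'\phi-q\phi.$$
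Let $\bar\phi$ be the average of $\phi-q\phi$ over the $J$ entries of $Z_k$. Under a law $P$,
$$\mathbb E_P\bar\phi^2\le P\phi^2/J+(P\phi-q\phi)^2.$$

By (6), we have $H^2(P,q)\lesssim\ell/J$ outside a set of $(\alpha+\alpha')$-mass $\varepsilon$, where $\mathbb E\varepsilon\le2\delta$. Using (2) and $|\phi|\le1$, the two second moments of $\bar\phi$ therefore sum to $O(\ell\chi/J+\varepsilon)$. The two means differ by $\chi$. Applying (2) again gives $\chi^2\lesssim h^2(\ell\chi/J+\varepsilon)$, so
$$\chi\lesssim\ell h^2/J+\sqrt\varepsilon.$$

Now $\mathrm{KL}(q'\|q)\lesssim\ell\chi$ by (3), and $\mathbb Eh^2\le I(Z_k;W_k\mid N_k)$. By the chain rule,
$$I(X_k;W_k\mid N_k)\lesssim\frac{\ell^2}J\big\{I(X_k;W_k\mid N_k)+I(Z_k;W_k\mid N_k,X_k)\big\}+\ell\sqrt\delta.$$
Absorb the first term on the right, sum over $k$, and use (12). We obtain
$$\begin{aligned}\mathbb E\,\mathrm{KL}\Big(Q^*\,\Big\|\,\prod_kq_*(\cdot\mid N_k)\Big)&=\sum_k\operatorname{Ent}(X_k\mid N_k)-\operatorname{Ent}(X\mid N)\\&\le\sum_kI(X_k;W_k\mid N_k)\lesssim\ell^3M/J.\end{aligned}\tag{13}$$

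### B.5 Proof of Theorem 1

The quantity $\mathbb E\,\mathrm{KL}(Q^*\|Q_{\widehat\omega})$ is the sum of the left sides of (10) and (13). By convexity, for every $S$,
$$\mathbb E\,\mathrm{KL}(Q^*\|\widehat Q)\lesssim\ell^{2C+11}M/J.\tag{14}$$
Forgetting the column order cannot increase the divergence. Together with Section A.1, this proves the theorem. ∎

## C The Classifier: Details

We prove the upper bound of Theorem 2. We may assume $\rho<1$, so that $L<J^2$ and Section A.1 applies. The definition of $\rho$ then gives
$$L^{\gamma/2}\rho^{-dC/2}=J\rho\ge\sqrt J,\qquad\text{and}\qquad L/J\le\rho^3\ \text{ if }d=2.\tag{15}$$

### C.1 Counting cells

Say that a word *separates* two categories if its laws in those categories have $H^2>A_1\ell/(J\rho)$, where $A_1$ is a large constant. Let $n$ be the smallest number of separating words over all pairs of categories, and let the pair $(c,c')$ attain it. We claim that
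$$M\lesssim n+\ell^3J\rho.\tag{16}$$

Put $\bar\mu=L/(J\rho)$, $R=\sqrt{L/\rho}$ and $R'=\sqrt{\ell/\rho}$. At most $CJ\rho$ words have a mean above $\bar\mu$. Set these words aside, along with the $n$ words separating $(c,c')$.

For the remaining words, all indices in (4) are $O(R)$. They satisfy $i^2=J\mu+O(R)$ and $i'^2=J\mu v+O(R)$. Lemma 5 gives $|i_c^2-i_{c'}^2|\lesssim RR'$. The number of such pairs of indices is at most a constant times
$$\sum_{i\lesssim R}(1+RR'/i)\lesssim RR'\ell.$$

If $d=1$, each index $i$ determines the corresponding $i'$. If $d=2$, then $\bar\mu\le1$ by (15), and Lemma 5 gives the same count for the pair $(i'_c,i'_{c'})$. Each other category contributes $O(R^d)$ possibilities. So the remaining words occupy $O(R^{d(C-2)}(RR'\ell)^d)$ cells. By (15) this is $O(\ell^3J\rho)$, which proves (16).

### C.2 Few separating words

Suppose $n\le J\rho$. Given $N$, the classifiers $\pi^*$ and $\widehat\pi$ are the conditional laws of the category under the joint laws $Q_c^*(x)/C$ and $\widehat Q_c(x)/C$. Let $m^*$ and $\widehat m$ be the marginals of the test document $x$. Then
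$$\sqrt{m^*}\big(\sqrt{\pi^*}-\sqrt{\widehat\pi}\big)=\big(\sqrt{m^*\pi^*}-\sqrt{\widehat m\widehat\pi}\big)+\big(\sqrt{\widehat m}-\sqrt{m^*}\big)\sqrt{\widehat\pi}.$$
Each term on the right has squared norm at most $H^2(Q^*,\widehat Q)$. So (14) and (16) give
$$\mathrm{Reg}(\widehat\pi)\lesssim\mathbb EH^2(Q^*,\widehat Q)\lesssim\ell^{2C+14}\rho.$$

### C.3 Many separating words

Suppose $n>J\rho$, and put $t=n\ell/(J\rho)>\ell$. The bound (14) may now be large, but it is small compared with the separation of the categories.

We use the following fact (Le Cam, 1986, Section 16.4). For each $k$, take two convex sets of PMFs whose pairwise affinities $\sum\sqrt{pp'}$ are at most $a_k$. Then a mixture of products from the first sets and a mixture of products from the second sets have affinity at most $\prod_ka_k$.

The event $\bigcap_kE_k$ has probability at least $1-V\delta$. On it, (6) places every factor of every $Q_\omega$ in a convex Hellinger ball of squared radius $O(\ell/J)$ about the true law. Every pair of categories has at least $n$ separating words. So, for large $A_1$,
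$$\sum_x\sqrt{\widehat Q_c(x)\widehat Q_{c'}(x)}\le e^{-4t}\qquad(c\ne c').$$

It follows that $u=1-\widehat\pi(c)$ satisfies $\widehat Q_cu\le Ce^{-4t}$. Since $0\le u\le1$, we get $\widehat Q_ce^{tu}\le1+Ce^{-3t}$. The variational inequality for relative entropy gives
$$t\,Q_c^*u\le\mathrm{KL}(Q_c^*\|\widehat Q_c)+Ce^{-3t}.$$
The Brier loss is at most $2(1-\widehat\pi(Y))$, and $M\lesssim\ell^3n$ by (16). By (14), the entire risk of $\widehat\pi$ is therefore at most a constant times
$$\frac{\ell^{2C+14}n}{Jt}+J^{-3}\lesssim\ell^{2C+13}\rho.$$

This completes the upper bound of Theorem 2. Theorem 3(a) follows from $\mathrm{Err}_\theta(\pi)\le\sqrt2\,\mathbb E\|\pi-\pi^*\|\le\sqrt{2\,\mathrm{Reg}_\theta(\pi)}$. ∎

## D Lower Bounds: Details

### D.1 Words that the oracle can identify

Fix a scale $\mu$. To a point $t\in[1,2]^d$ attach the law with mean $\mu t_1$. Its parameter $v$ is $\kappa t_2/2$ if $d=2$, and any fixed value in $[0,\kappa]$ if $d=1$. Lemma 5 and the Poisson representation (1) give
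$$\min\Big\{1,\ \mu(t_1-t_1')^2+\frac{\mu(t_2-t_2')^2}{1+\mu}\Big\}\lesssim H^2\le\sum_u\big(\sqrt{\lambda(u)}-\sqrt{\lambda'(u)}\big)^2\lesssim\mu\|t-t'\|^2.\tag{17}$$
The $t_2$ term is absent if $d=1$. These bounds remain valid for $t_1\in[1/2,3]$.

Take a lattice with spacing $s=\sqrt{A_2\ell/(J\mu)}$ in $t_1$ and $s\sqrt{1+\mu}$ in $t_2$, where $A_2$ is a large constant. We will choose $K\le J^2$ words with distinct tuples $(t^1,\ldots,t^C)$ of lattice points. Some first coordinates of word $k$ will then be perturbed by $\pm\sigma_ks'$, where $s'=\sqrt{\epsilon/(J\mu)}$, $\epsilon\le1$, and the $\sigma_k$ are independent uniform signs. In both constructions below, $J\mu\ge\ell^3$.

Knowing $\sigma$, one can assign each column to a word by maximum likelihood from its training entries. By (17), distinct words are at squared Hellinger distance $\gtrsim A_2\ell/J$ per round. A union bound shows that, with probability $1-O(J^{-2})$, all words appear in training and all assignments are correct. The oracle's risks are thus at most $O(J^{-2})$ above those of $\pi_\sigma$, the Bayes rule that knows the population and the word identities.

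We give the competing classifier the word identities, but not $\sigma$. Given the training data $N$, the signs are independent, with means $m_k$. The quantity $\mathbb Em_k^2$ is at most the squared Hellinger distance between the two possible laws of $N_k$. Hence
$$\mathbb Em_k^2\lesssim J\mu s'^2=\epsilon.\tag{18}$$

### D.2 The lower bound of Theorem 2

By decreasing $L$ if necessary, it suffices to prove the bound $\rho/\ell^2$ when $\rho\le1/\ell$. Put
$$\mu=\frac{\ell^2L}{J\rho},\qquad K=\Big\lfloor\frac L{3\mu}\Big\rfloor\asymp\frac{J\rho}{\ell^2},\qquad w=(L\ell)^{-1/2}.$$
If $d=2$, then $\mu\le1$ by (15). The number of lattice tuples with $\|t^1-t^2\|_\infty\le w$ is $\gtrsim s^{-dC}w^d\asymp J\rho\,\ell^{\gamma/2}$, so we can choose $K$ of them.

Perturb only category 1, by $\sigma_ks'$, with $\epsilon$ a small constant. The population lies in $\Theta_d(L)$. By (17), documents of categories 1 and 2 are at squared Hellinger distance
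$$O\big(K\mu(w+s')^2\big)=O(1/\ell+K/J)=o(1).\tag{19}$$

The average regret of a classifier $\pi$ is at least $\mathbb E\|\pi-\pi_\sigma\|^2-O(J^{-2})$. Given $Y=2$, the test document $X$ is independent of $(\sigma,N)$. Let $\sigma'$ be a second, conditionally independent draw from the posterior given $N$. With $X$ drawn from category 2,
$$\mathbb E\|\pi-\pi_\sigma\|^2\ge\frac1{2C}\,\mathbb E\big(\pi_\sigma(1\mid X)-\pi_{\sigma'}(1\mid X)\big)^2.\tag{20}$$

Let $I=\{k:\sigma_k\ne\sigma'_k\}$. By (18), the words belong to $I$ independently, each with probability at least $1/4$. Let $\beta_k$ be the log-ratio of the two possible PMFs of word $k$ in category 1. The two log-odds of category 1 in (20) differ by $\sum_{k\in I}\sigma_k\beta_k(X_k)$.

By (1), $\beta_k$ is increasing, and $\beta_k(x+1)-\beta_k(x)\gtrsim s'$ for $0\le x\le4\mu$. Consequently,
$$|\beta_k(X_k)|\gtrsim s'\sqrt{1+\mu}\quad\text{with probability}\ \gtrsim\min(1,\mu).$$
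For bounded $\mu$, this follows by comparing the values $0$ and $1$. For large $\mu$, it follows from the central limit theorem, by comparing values about $\sqrt\mu$ above and below the mean.

Since $K\min(1,\mu)\gtrsim1$, the Paley–Zygmund inequality shows that, with probability $\gtrsim1$,
$$\sum_{k\in I}\beta_k(X_k)^2\gtrsim K\mu s'^2\asymp K/J.$$
Given $(N,X,I)$, the signs $\sigma_k$ for $k\in I$ are independent and uniform. A second application of Paley–Zygmund shows that the log-odds differ by $\gtrsim\sqrt{K/J}$ with probability at least some constant $c_0>0$.

With probability at least $1-c_0/2$, the log-odds under $\sigma$ are bounded by a constant. Indeed, the likelihood ratio of category 1 to category 2 tends to one in probability by (19), and each other ratio to category 2 has mean one. On the intersection of these two events, the probabilities in (20) differ by $\gtrsim\sqrt{K/J}$. So the average regret is $\gtrsim K/J\asymp\rho/\ell^2$. ∎

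### D.3 Proof of Theorem 3(b)

Put $\mu=J^{2/\gamma-1}\ell^9$, $K=\lceil J\ell^3\rceil$ and $\epsilon=\ell^{-2}$. The number of lattice tuples with $t^1=t^2$ is of order
$$J\ell^{4\gamma}(1+\mu)^{-(d-1)(C-1)/2}.$$
The last factor is of order one, except when $d=C=2$, where it is of order $\ell^{-9/2}$. In every case we can choose $K$ such tuples.

Perturb category 1 by $\sigma_ks'$ and category 2 by $-\sigma_ks'$. Give each category $c\ge3$ one extra word of mean $\ell$ that occurs only there. Expected lengths are at most $3K\mu+\ell\le L$.

The extra words can be recognized from the training data, and they reveal the categories $c\ge3$ with probability tending to one. By (17), the squared Hellinger distances between categories 1 and 2 sum over the words to $\gtrsim K\epsilon/J\ge\ell$. So the oracle's error tends to zero.

For the competing classifier, let $p_k^\pm$ be the two perturbed PMFs of word $k$. Given $N$, the predictive laws of categories 1 and 2 are the products of
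$$\tfrac12(p_k^++p_k^-)\pm\tfrac12m_k(p_k^+-p_k^-).$$
Since $H^2(p,q)\le\sum(p-q)^2/(p+q)\le2H^2(p,q)$, their squared Hellinger distance is at most $2\sum_km_k^2H^2(p_k^+,p_k^-)$. By (17) and (18), its expectation is $O(K\epsilon^2/J)=O(1/\ell)$.

Every classifier therefore errs with probability at least $1/C-o(1)$ on average over $\sigma$, and hence for some $\sigma$. ∎

### D.4 Proof of Proposition 4

Take three groups of $\lfloor J/3\rfloor$ Poisson words, with $(J\mu_{1k},J\mu_{2k})$ equal to $(0,1)$, $(1,2)$ and $(2,0)$. Consider also the population with the categories interchanged. The two training matrices, each up to its own column order, have the same joint law under both populations.

Let $F$ be the event that the test document is a single occurrence of a word absent from all training documents. Under the first population, the law of large numbers gives $\mathbb P(F\mid N,Y=c)\to a_c/(3e)$ in probability, where
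$$a_1=e^{-3}+2e^{-2},\qquad a_2=e^{-1}+2e^{-3}.$$
Under the second population, these limits are interchanged.

On $F$, the decision of a separate classifier depends only on the two separately unordered training matrices and on its own randomization. So, under one of the two populations, this decision is the less likely category with probability at least $1/2$.

Changing the decision on $F$ to the more likely category gives another valid classifier. The change lowers the error by at least
$$\frac{a_2-a_1}{12e}-o(1)=\frac{(1-e^{-1})^2}{12e^2}-o(1),$$
which exceeds $1/250$ for large $J$. ∎
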